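\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{prop}[dfn]{Proposition}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathbb S}
\newcommand{\LL}{\mathbb L}
\newcommand{\HH}{\mathbb H}
\newcommand{\CC}{\mathcal C}
\newcommand{\FF}{\mathcal F}
\newcommand{\MM}{\mathcal M}
\newcommand{\NN}{\mathcal N}
\newcommand{\WW}{\mathcal W}
\newcommand{\XX}{\mathcal X}
\newcommand{\Id}{\mathcal E}
\newcommand{\e}{\epsilon}

\begin{document}

\title{Existence of asymptotically uniformly most powerful tests for nonsynchronously observed elliptic diffusions on a fixed time interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

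\noindent{\bf Abstract.}
We study tests on the quadratic covariation of a diffusion whose components are observed nonsynchronously on a fixed time interval. The volatility is nonparametric and may depend on latent factors correlated with the observed process, so the Fisher information is random. We assume smooth, bounded, uniformly elliptic coefficients and an exogenous sampling scheme made of independent, identically distributed cells, such as Poisson sampling. Levels are unconditional and pointwise in the drift. We prove that an asymptotically uniformly most powerful one-sided test for a linear functional of the covariation exists if and only if the admissible drifts can give every non-null event of the observed path a probability arbitrarily close to one. This condition holds for the class of all smooth bounded drifts. It fails for a known drift and for every uniformly bounded class. When it holds, we give explicit optimal one-sided, unbiased and invariant tests, and we show that the block quasi-likelihood ratio test is asymptotically uniformly most powerful invariant in identifiable parametric models without latent factors. We also obtain asymptotically uniformly most accurate confidence bounds.

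\section{Introduction}

Inference from high-frequency prices usually concerns a fixed period, such as a trading day. Volatility moves at random during that period, the drift cannot be estimated, and different assets trade at different times. Many tests are valid in this situation, for example those based on the estimator of Hayashi and Yoshida \cite{HY05,HY11}. This paper asks whether there is a best one.

Choi, Hall and Schick \cite{CHS} developed the theory of asymptotically uniformly most powerful (AUMP) tests, and of their invariant (AUMPI) versions, under local asymptotic normality. Ogihara and Ueno \cite{OU}, building on Ogihara \cite{O23}, used it to show that quasi-likelihood ratio tests for nonsynchronously observed diffusions are AUMPI. Their coefficients are deterministic and their time horizon tends to infinity, so the limiting information is nonrandom.

On a fixed interval with random volatility, local asymptotic normality gives way to local asymptotic \emph{mixed} normality (Gobet \cite{Gob}, Ogihara \cite{O15}). Estimation theory survives this change through the convolution theorems of Jeganathan \cite{Jeg} and Cl\'ement, Delattre and Gloter \cite{CDG}; see also \cite{JR,RSW}. Testing meets a real obstacle. A test may spend more of its level on some paths and less on others, and the best allocation depends on the alternative. The usual response in non-ergodic statistics is to compare tests conditionally on the information (Basawa and Scott \cite{BS}, Feigin \cite{Fei}). Dohnal \cite{Doh} obtained a conditionally optimal test for diffusions in this way. In other models, conditioning has been derived from the requirement that the null rejection probability be exactly $\alpha$ \cite{JM,AM}. High-frequency tests are often shown to have the correct level conditionally on events of the path \cite{AJ}. None of these results bounds the power of a test for volatility that is only assumed to have level at most $\alpha$.

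We show that the matter is settled by the drift, although the drift does not appear in the information. Changing the drift reweights the paths. If enough drifts are admissible, a test cannot overspend its level on any set of paths, because some drift concentrates on that set. The results are as follows.
\begin{enumerate}
\item Every limiting power function is an average, over the paths, of power functions in Gaussian shift experiments. The integrand does not depend on the drift (Theorem \ref{rep}).
\item For a linear functional of the quadratic covariation, a one-sided AUMP test exists if and only if the class of drifts is \emph{exhaustive} in the sense of Definition \ref{exh} (Theorem \ref{main}). In that case an explicit statistic gives optimal one-sided, unbiased and invariant tests. It also gives optimal confidence bounds when all smooth bounded drifts are admissible (Theorems \ref{multi} and \ref{conf}).
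\item For an exhaustive class of drifts, the block quasi-likelihood ratio test is AUMPI on a fixed interval in identifiable parametric models with state-dependent coefficients (Theorem \ref{qlr}).
\end{enumerate}
To our knowledge these results are new for synchronous observations as well. Throughout, the observed process and its latent factors form a uniformly elliptic diffusion with smooth bounded coefficients, and the sampling scheme satisfies (A2) below. Jumps, microstructure noise and rough volatility are not treated.

Several tools come from earlier work. Adding observations at the ends of blocks is an idea of Gloter and Gobet \cite{GG}. Our likelihood expansion uses the Malliavin representation of the score \cite{Gob}, the $L^2$ method of Jeganathan \cite{Jeg} and Fukasawa and Ogihara \cite{FO}, and the stability of quadratic mean differentiability under loss of information \cite{LY}. Theorem \ref{rep} is a pathwise form of the asymptotic representation theorem \cite[Chapter 15]{vdV}. The statistic uses the quasi-likelihood of Ogihara and Yoshida \cite{OY} in the block form of \cite{OU}, with local pilot weights as in Bibinger et al.\ \cite{BHMR}.

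Section \ref{results} gives the model and the theorems. Section \ref{comparison} compares the optimal variance with that of the Hayashi--Yoshida estimator. Section \ref{proofs} contains the proofs.

\subsection*{Notation}

$\Sym_d$ is the space of symmetric $d\times d$ matrices with inner product $\langle g,h\rangle=\tr(gh)$. We identify a symmetric bilinear form $I[g,h]$ on $\Sym_d$ with the corresponding operator. $\Id_d$ is the identity matrix and $\|\cdot\|$ is the operator norm. $\CC$ denotes the smooth functions on $[0,1]\times\R^m$ that are bounded together with each derivative; their range is clear from the context. $\Phi$ is the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $\chi^2_r(\alpha)$ is the $1-\alpha$ quantile of $\chi^2_r$. We fix $\alpha\in(0,1)$. The letter $C$ denotes constants that may change from line to line.

\section{Main results}\label{results}

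\subsection{Settings and the test statistics}

Let $1\le d\le m$, and let $Z=(X,Y)\in\R^d\times\R^{m-d}$ solve
\begin{equation}\label{sde}
dZ_t=\mu(t,Z_t)\,dt+a_{\e_n}(t,Z_t)^{1/2}\,dW_t,\qquad Z_0=z_0,\quad t\in[0,1],\quad \e_n=n^{-1/2},
\end{equation}
where $W$ is an $m$-dimensional Wiener process and $\mu\in\CC$. The factor $Y$ is never observed, and it may be correlated with $X$.

\medskip\noindent{\bf (A1)} The function $a=a_0\in\CC$ is $\Sym_m$-valued and uniformly positive definite.\medskip

A \emph{perturbation with direction $H$} is a family $(a_\e)$ of uniformly positive definite matrix functions, defined for small $\e\ge0$, which is smooth in $(\e,t,z)$ with bounded derivatives and satisfies $\partial_\e a_\e|_{\e=0}=H$. Theorems \ref{clt} and \ref{rep} hold for every perturbation. In Section \ref{exist} we take $a_\e=a+\e H$ with an arbitrary $\Sym_m$-valued $H\in\CC$.

\medskip\noindent{\bf (A2)} $\Pi_j=(\Pi_j^1,\dots,\Pi_j^d)$, $j\ge1$, are independent and identically distributed $d$-tuples of finite subsets of $(0,1]$, independent of $W$. The number of points in $\Pi_1$ has moments of all orders, and $P(\Pi_1^l\ne\emptyset)>0$ for each $l$. The component $X^l$ is observed at the times $(j-1+s)/n$, where $s\in\Pi^l_j$ and $1\le j\le n$.\medskip

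We call $((j-1)/n,j/n]$ the $j$th \emph{cell}. Condition (A2) covers independent Poisson sampling with intensities $n\lambda_l$, synchronous or staggered regular grids, and grids with independently missing observations. A \emph{test} $\psi_n$ is a $[0,1]$-valued measurable function of the observation times and the observed values.

We write $Z^{n,\mu,H}$ for the solution of \eqref{sde}, and $P_{n,\mu,H}$ and $E_{n,\mu,H}$ for probabilities and expectations computed with it. The unperturbed solution is $Z^\mu$. Its law on the space $\WW$ of continuous paths starting at $z_0$ is $P_\mu$, with expectation $E_\mu$. The measures $P_\mu$ are mutually equivalent, and ``a.e.''\ refers to any of them. Let $\XX$ be the $\sigma$-field on $\WW$ generated by the first $d$ coordinate processes and the null sets.

For $w\in\WW$, let $c_t(w)$ and $h^H_t(w)$ be the upper left $d\times d$ blocks of $a(t,w_t)$ and $H(t,w_t)$. We regard $h^H(w)$ as an element of $\LL=L^2([0,1];\Sym_d)$. A smooth deterministic $h\in\LL$ is also regarded as a direction, by filling the other blocks with zeros.

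Fix a surjective linear map $A:\Sym_d\to\R^r$, with adjoint $A^*$. The quantity of interest is
\[
\Psi=A\langle X\rangle_1 .
\]
For example, $Ah=h_{12}$ gives $\Psi=\langle X^1,X^2\rangle_1$. For $h\in\LL$ put $\delta(h)=\int_0^1Ah_t\,dt$.

Let $B=(s,t]$ be an interval and $\nu_B$ the number of observations in it. Consider the pairs $(l,I)$ in which the endpoints of $I$ are consecutive observation times of $X^l$ lying in $B$. Let $\xi_B$ be the vector of the increments of $X^l$ over these $I$, each divided by $|I|^{1/2}$. Define
\[
[S_B(h)]_{(l,I),(l',I')}=h_{ll'}\frac{|I\cap I'|}{|I|^{1/2}|I'|^{1/2}},\qquad M_B(c,g)=S_B(c)^{-1}S_B(g)S_B(c)^{-1},
\]
\[
I_B(c)[g,h]=\tfrac12\tr\bigl(M_B(c,g)S_B(h)\bigr),\qquad \langle Q_B(c),g\rangle=\tfrac12\xi_B^\top M_B(c,g)\xi_B ,
\]
for $g,h\in\Sym_d$ and positive definite $c$. The Gaussian quasi-likelihood on $B$ has score $Q_B(c)-I_B(c)c$ and information $I_B(c)$. One scoring step from $c$ therefore gives
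\[
\hat C_B(c)=I_B(c)^{-1}Q_B(c).
\]
By Lemma \ref{info} below, $J(c)=\lim_n n^{-1}E[I_{(0,1]}(c)]$ exists and is positive definite. Set
\[
V(w)=\int_0^1AJ(c_t(w))^{-1}A^*\,dt .
\]

Let $L=\lfloor n^{2/3}\rfloor$ and $B_k=((k-1)/L,k/L]$. Put $\hat c_1=\Id_d$ and $\hat c_k=\hat C_{B_{k-1}}(\Id_d)$ for $k\ge2$, and define
\[
\hat\Psi_n=\frac1L\sum_{k=1}^LA\hat C_{B_k}(\hat c_k),\qquad
\hat V_n=\frac n{L^2}\sum_{k=1}^LA\,I_{B_k}(\hat c_k)^{-1}A^* .
\]
If a matrix to be inverted, or some $\hat c_k$, is not positive definite, set $\hat\Psi_n=0$ and $\hat V_n=\Id_r$. These statistics require no knowledge of $m$, $a$, $\mu$ or the law of $\Pi_1$.

\begin{thm}\label{clt}
Assume (A1) and (A2). For every $\mu\in\CC$ and every perturbation, the pair $(\sqrt n(\hat\Psi_n-\Psi),\hat V_n)$ computed from $Z^{n,\mu,H}$ converges stably in law to $(V(Z^\mu)^{1/2}N,V(Z^\mu))$. Here $N$ is an $r$-dimensional standard normal vector independent of $W$.
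\end{thm}

\subsection{Pathwise power functions}

Each path $w$ gives an equivalent Hilbert norm on $\LL$,
\[
\|h\|_w^2=\int_0^1J(c_t(w))[h_t,h_t]\,dt .
\]
Let $G$ be an isonormal Gaussian process on $(\LL,\|\cdot\|_w)$. The Gaussian shift experiment $\mathcal G_w$ consists of the measures with densities $e_h=\exp(G(h)-\|h\|_w^2/2)$, $h\in\LL$.

\begin{thm}\label{rep}
Assume (A1) and (A2), and let $(\psi_n)$ be any sequence of tests. Every subsequence has a further subsequence for which there is a function $\beta:\WW\times\LL\to[0,1]$ with the following properties.
\begin{enumerate}
\item[(a)] For a.e.\ $w$, $\beta(w,\cdot)$ is the power function of a test in $\mathcal G_w$.
\item[(b)] For every $\mu\in\CC$ and every perturbation,
\[
E_{n,\mu,H}[\psi_n]\to\int\beta(w,h^H(w))\,P_\mu(dw).
\]
\item[(c)] For every $h\in\LL$, $\beta(\cdot,h)$ is $\XX$-measurable.
\end{enumerate}
\end{thm}

We call such a $\beta$ a \emph{pathwise limit} of $(\psi_n)$.

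\subsection{Existence of AUMP tests}\label{exist}

We test the hypothesis $\Psi=v_0$, where $v_0\in\R^r$, near a coefficient $a$ that satisfies it.

\medskip\noindent{\bf (A3)} $\int_0^1Ac_t(w)\,dt=v_0$ for all $w\in\WW$.\medskip

The leading example is $v_0=0$ and $a_{12}\equiv0$, with arbitrary stochastic variances and leverage. Under (A3) and $P_{n,\mu,H}$ we have $\Psi=v_0+n^{-1/2}\delta(h^H(Z))$. Thus $H$ is a \emph{null direction} if $\delta(h^H)=0$ a.e.

Let $\MM\subset\CC$ be a nonempty class of admissible drifts. As in \cite{CHS,OU}, the level is required along local perturbations of the nuisance parameter. We say that $(\psi_n)$ has \emph{level $\alpha$ over $\MM$} if
\begin{equation}\label{level}
\limsup_nE_{n,\mu,H}[\psi_n]\le\alpha\quad\text{for each $\mu\in\MM$ and each null direction $H$.}
\end{equation}
This condition involves no conditioning, no similarity and no uniformity in $\mu$. The tests may depend on $a$ and $\MM$.

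For $r=1$, a sequence $(\psi_n)$ satisfying \eqref{level} is \emph{AUMP over $\MM$} if
\begin{equation}\label{dom}
\liminf_nE_{n,\mu,H}[\psi_n]\ge\limsup_nE_{n,\mu,H}[\psi'_n]
\end{equation}
for every $(\psi'_n)$ satisfying \eqref{level}, every $\mu\in\MM$, and every $H$ with $\delta(h^H)>0$ a.e.

\begin{dfn}\label{exh}
The class $\MM$ is \emph{exhaustive} if $\sup_{\mu\in\MM}P_\mu(F)=1$ for every $F\in\XX$ with $P_0(F)>0$.
\end{dfn}

\begin{prop}\label{classes}
Assume (A1). The class of all drifts in $\CC$ is exhaustive. A class with $\sup_{\mu\in\MM}\|\mu\|_\infty<\infty$ is not exhaustive.
\end{prop}

Put
\[
T_n=\sqrt n\,\hat V_n^{-1/2}(\hat\Psi_n-v_0),\qquad x_H(w)=V(w)^{-1/2}\delta(h^H(w)).
\]
The following is our main theorem.

\begin{thm}\label{main}
Assume (A1)--(A3) and $r=1$. A sequence of tests that is AUMP over $\MM$ exists if and only if $\MM$ is exhaustive. In that case $1_{\{T_n>z_\alpha\}}$ is AUMP, and its limiting power is $E_\mu[\Phi(x_H-z_\alpha)]$.
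\end{thm}

For two-sided and multidimensional alternatives we use the restrictions that are already needed in a Gaussian shift. A sequence satisfying \eqref{level} is \emph{unbiased} if $\liminf_nE_{n,\mu,H}[\psi_n]\ge\alpha$ whenever $\mu\in\MM$ and $\delta(h^H)\ne0$ a.e.

Let $\NN=\{h\in\LL:\delta(h)=0\}$, and let $\NN_w^\perp$ be its orthogonal complement for $\|\cdot\|_w$. A sequence is \emph{asymptotically invariant} if each of its pathwise limits has the following property for a.e.\ $w$: for every $h_0\in\NN$, $\beta(w,h_0+g)$ depends on $g\in\NN_w^\perp$ only through $\|g\|_w$. This is the rotation invariance of \cite{CHS}, applied in each $\mathcal G_w$.

\begin{thm}\label{multi}
Assume (A1)--(A3), and let $\MM$ be exhaustive. The tests $\psi_n=1_{\{|T_n|^2>\chi^2_r(\alpha)\}}$ have level $\alpha$ over $\MM$ and are unbiased and asymptotically invariant. They satisfy \eqref{dom}, for all $\mu\in\MM$ and all $H$, against every asymptotically invariant $(\psi_n')$ of level $\alpha$ over $\MM$. If $r=1$, the same holds against every unbiased $(\psi'_n)$.
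\end{thm}

Confidence bounds make sense without (A3), so the next result applies to every coefficient satisfying (A1).

\begin{thm}\label{conf}
Assume (A1), (A2) and $r=1$. Let $\ell_n$ be statistics such that $\limsup_nP_{n,\mu,H}(\ell_n>\Psi)\le\alpha$ for all $\mu,H\in\CC$. Then, for all $\mu\in\CC$ and $u>0$,
\[
\limsup_nP_{n,\mu,0}\bigl(\ell_n>\Psi-u/\sqrt n\bigr)\le E_\mu\bigl[\Phi(uV^{-1/2}-z_\alpha)\bigr].
\]
The bound $\ell_n=\hat\Psi_n-z_\alpha(\hat V_n/n)^{1/2}$ satisfies the hypothesis and attains equality for all $\mu$ and $u$.
\end{thm}

\subsection{The AUMPI property of the quasi-likelihood ratio test}

Now let $m=d$ and $a=\Sigma(\cdot,\cdot,\sigma_0)$, where $\sigma_0$ lies in a bounded convex open set $\Theta\subset\R^p$. For $u\in\R^p$ use the perturbation $a_\e=\Sigma(\cdot,\cdot,\sigma_0+\e u)$, and put $h^u_t(w)=u\cdot\partial_\sigma\Sigma(t,w_t,\sigma_0)$.

\medskip\noindent{\bf (A4)} $\Sigma$ is smooth, bounded together with each derivative, and uniformly positive definite on $[0,1]\times\R^d\times\overline\Theta$. For a.e.\ $w$, the function $t\mapsto\Sigma(t,w_t,\sigma)-\Sigma(t,w_t,\sigma_0)$ is not identically zero for any $\sigma\in\overline\Theta\setminus\{\sigma_0\}$, and $h^u(w)\neq0$ for all $u\ne0$.\medskip

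The hypothesis is $\sigma^{(1)}=\dots=\sigma^{(r)}=0$, and $\sigma_0$ satisfies it. The null directions are the $u$ whose first $r$ coordinates vanish. Level and invariance are defined as before, with $\LL$ replaced by $\{h^u(w):u\in\R^p\}$ and $\NN$ by the subspace given by the null directions.

Let $\hat X_k$ be the vector of the last observations made at or before time $(k-1)/L$, with the value $0$ where there is none. Put $\Sigma_k(\sigma)=\Sigma((k-1)/L,\hat X_k,\sigma)$ and
\[
\HH_n(\sigma)=-\frac12\sum_{k=2}^L\Bigl\{\xi_{B_k}^\top S_{B_k}(\Sigma_k(\sigma))^{-1}\xi_{B_k}+\log\det S_{B_k}(\Sigma_k(\sigma))\Bigr\}.
\]
Let $\mathrm{QLR}_n$ be twice the difference between the maximum of $\HH_n$ over $\overline\Theta$ and its maximum under the hypothesis.

\begin{thm}\label{qlr}
Assume (A2) and (A4), and let $\MM$ be exhaustive. The tests $1_{\{\mathrm{QLR}_n>\chi^2_r(\alpha)\}}$ have level $\alpha$ over $\MM$ and are asymptotically invariant. They satisfy \eqref{dom}, for all $\mu\in\MM$ and $u\in\R^p$, against every sequence of tests with these two properties.
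\end{thm}

\section{Comparison with the Hayashi--Yoshida estimator}\label{comparison}

For a synchronous regular grid, $J(c)[h,h]=\frac12\tr(c^{-1}hc^{-1}h)$. With $d=1$ and $\Psi=\langle X\rangle_1$ this gives $V=2\int_0^1c_t^2dt$, the asymptotic variance of the realized variance.

With nonsynchronous sampling the standard estimator falls short of $V$. Let $d=2$, $\Psi=\langle X^1,X^2\rangle_1$ and $a_{12}\equiv0$. Then $S_B(c_t)$ is diagonal, and the definition of $I_B$ gives
\[
V=\frac1\kappa\int_0^1[c_t]_{11}[c_t]_{22}\,dt,\qquad \kappa=\lim_n\frac1nE\sum_{I,I'}\frac{|I\cap I'|^2}{|I||I'|},
\]
where $I$ and $I'$ run over the observation intervals of $X^1$ and $X^2$.

Suppose that the sampling is by independent Poisson processes of intensity $n\lambda$. The last sum is the time integral of $|I\cap I'|/(|I||I'|)$, evaluated at the two intervals that contain the current time. At unit intensity their lengths $x,y$ have joint density $xye^{-x-y}$, and the current time is independently and uniformly placed in each. For $x\le y$ the mean overlap is $x-x^2/(3y)$. Hence
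\[
\kappa=2\lambda\iint_{0<x<y}\Bigl(x-\frac{x^2}{3y}\Bigr)e^{-x-y}\,dx\,dy=\frac43(1-\log2)\lambda .
\]
The Hayashi--Yoshida estimator has asymptotic variance $V_{\rm HY}=4\lambda^{-1}\int_0^1[c_t]_{11}[c_t]_{22}\,dt$ in this case \cite{HY11}. Therefore
\[
\frac V{V_{\rm HY}}=\frac3{16(1-\log2)}\approx0.611\quad\text{on every path.}
\]
For constant $c$, $V$ equals the parametric bound $AJ(c)^{-1}A^*$. So the advantage of the quasi-likelihood ratio test over the Hayashi--Yoshida test, seen in the simulations of \cite{OU}, is asymptotically available without a parametric model.

\section{Proofs of the main results}\label{proofs}

\subsection{Preparations}

Let $\FF_t$ be generated by $(\Pi_j)_{j\ge1}$ and $(W_s)_{s\le t}$. By Gronwall's inequality, $\sup_t|Z^{n,\mu,H}_t-Z^\mu_t|=O(n^{-1/2})$ in every $L^p$. Write the observed part of \eqref{sde} as $dX_t=\bar\mu_tdt+b_tdW_t$, and put $c^n_t=b_tb_t^\top$. These processes are bounded. By It\^o's formula, for $s<t$ and $p\ge2$,
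\begin{equation}\label{reg}
E[|\bar\mu_t-\bar\mu_s|^p+|b_t-b_s|^p\mid\FF_s]\le C_p(t-s)^{p/2},\qquad |E[c^n_t-c^n_s\mid\FF_s]|\le C(t-s).
\end{equation}
It follows that a left Riemann sum of $c^n_t$ with step $\ell$ has error $O_P(\ell)$: the error on one step has conditional mean $O(\ell^2)$ and conditional variance $O(\ell^3)$. The same holds for $c_t(Z^{n,\mu,H})$. By (A2) and the Borel--Cantelli lemma, the longest interval on which some component is unobserved has length $\Delta_n=O(n^{-1}\log n)$ almost surely.

The \emph{augmented observation} on $B=(s,t]$ consists of $Z_t-Z_s$ and of the differences $X^l_\tau-X^l_s$, for all $l$ and all observation times $\tau\in B$ of $X^l$.

For the next lemma, let $Z$ be a Brownian motion with constant covariance $\mathsf a+\e\mathsf H$, where $\mathsf a$ lies in a compact set of positive definite matrices. Let $c,h$ be the upper left blocks of $\mathsf a,\mathsf H$. Given the observation times, let $s_B^-$ and $s_B^+$ be the scores at $\e=0$ of $\xi_B$ and of the augmented observation. The variance of $s_B^-$ is $I_B(c)[h,h]$. Denote that of $s_B^+$ by $I_B^+(\mathsf a)[\mathsf H,\mathsf H]$. When $B$ consists of $K$ consecutive cells, put $J_K^-=E[I_B]/K$ and $J_K^+=E[I_B^+]/K$. By scaling, these do not depend on $n$.

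\begin{lem}\label{info}
Assume (A2).
\begin{enumerate}
\item[(i)] $\|S_B(h)\|\le\|h\|$ and $\|S_B(c)^{-1}\|\le\|c^{-1}\|$. Given the observation times,
\[
\operatorname{Var}(s_B^+-s_B^-)=I_B^+(\mathsf a)[\mathsf H,\mathsf H]-I_B(c)[h,h]\le C\|\mathsf H\|^2 .
\]
\item[(ii)] $J(c)$ exists, is continuous in $c$ and is positive definite. Moreover
\[
|J_K^+(\mathsf a)[\mathsf H,\mathsf H]-J(c)[h,h]|\le C\|\mathsf H\|^2/K .
\]
\item[(iii)] Let $\mathcal K$ be a compact set of positive definite matrices. Almost surely, $\max_k\nu_{B_k}=O(n/L)$ and
\[
\max_k\sup_{c\in\mathcal K}\|(L/n)I_{B_k}(c)-J(c)\|\to0 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $\mathbf e_l$ be the coordinate vectors. The functions $|I|^{-1/2}1_I\mathbf e_l$ are orthonormal in $L^2(B;\R^d)$, and $S_B(h)$ is the compression of multiplication by $h$ to their span. This gives the first two bounds.

Both observations are families of Wiener integrals $\int f\cdot dZ$. Let $\mathsf P^-\le\mathsf P^+$ be the orthogonal projections of $L^2(B;\R^m)$ onto the corresponding spans of the functions $\mathsf a^{1/2}f$. Let $R$ be multiplication by $\mathsf a^{-1/2}\mathsf H\mathsf a^{-1/2}$. In orthonormal coordinates the covariance matrices are $1+\e\mathsf P^\pm R\mathsf P^\pm$. Hence the scores are centred quadratic forms with matrices $\frac12\mathsf P^\pm R\mathsf P^\pm$ and variances $\frac12\|\mathsf P^\pm R\mathsf P^\pm\|_{\rm HS}^2$. The difference of the two matrices is orthogonal to $\mathsf P^-R\mathsf P^-$, which gives the identity. Augmentation adds at most two increments for each coordinate. So $\mathsf P^+-\mathsf P^-$ has rank at most $2m$, and the difference of the variances is at most $2m\|R\|^2$.

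(ii) Divide the cells into consecutive groups $B'$ of $K$ cells. Information is additive over independent observations and decreases when a function of the data is taken. Therefore, for any interval $B$,
\begin{equation}\label{sand}
\sum_{B'\subset B}I_{B'}(c)[h,h]\le I_B(c)[h,h]\le\sum_{B'\cap B\ne\emptyset}I^+_{B'}(\mathsf a)[\mathsf H,\mathsf H].
\end{equation}
Take $B=(0,1]$ and expectations. All limit points of $n^{-1}E[I_B(c)[h,h]]$ lie between $J_K^-[h,h]$ and $J_K^+[\mathsf H,\mathsf H]$, which differ by at most $C\|\mathsf H\|^2/K$. This proves existence and the error bound. By (i), $I_B(c)$ and its derivative in $c$ are bounded by $C\nu_B$ on compact sets, so $J$ is continuous.

Suppose $h_{ll'}\ne0$, and let $B$ consist of four cells. With positive probability, $X^l$ is observed in the first and fourth cells and $X^{l'}$ in the second and third. Then $S_B(h)\ne0$. Thus $J(c)[h,h]\ge J_4^-(c)[h,h]>0$.

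(iii) Fix $K$, $c$ and $h$, and apply \eqref{sand} to $B_k$. Each bound is a sum of $n/(LK)+O(1)$ independent, identically distributed variables with moments of all orders. Since $n/L\sim n^{1/3}$, Rosenthal's inequality and the Borel--Cantelli lemma give the strong law for these sums uniformly in $k$. The same applies to $\nu_{B_k}$. Let $K\to\infty$, polarize, and use the bound on the derivative to obtain uniformity in $c$.
\end{proof}

We return to \eqref{sde}. For $B=(s,s+\ell]$, let $\bar\xi_B$ be $\xi_B$ computed from the frozen process $t\mapsto b_sW_t$. For an $\FF_s$-measurable symmetric matrix $M$, write
\begin{equation}\label{split}
\tfrac12\xi_B^\top M\xi_B=\tfrac12\tr(MS_B(c_s^n))+\eta(M)+\rho(M),\qquad
\eta(M)=\tfrac12\bar\xi_B^\top M\bar\xi_B-\tfrac12\tr(MS_B(c^n_s)).
\end{equation}

\begin{lem}\label{quad}
Conditionally on $\FF_s$, $\eta(M)$ is centred with variance $\frac12\tr((MS_B(c_s^n))^2)$, and for $p\ge2$,
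\[
\|\eta(M)\|_{L^p}\le C_p\|M\|\nu_B^{1/2},\qquad\|\rho(M)\|_{L^p}\le C_p\|M\|\nu_B\ell^{1/2},\qquad|E[\rho(M)]|\le C\|M\|\nu_B\ell .
\]
\end{lem}

\begin{proof}
Given $\FF_s$, $\bar\xi_B$ is centred normal with covariance $S_B(c^n_s)$ and dimension at most $\nu_B$. This gives the claims about $\eta$. By \eqref{reg} and the Burkholder--Davis--Gundy inequality, each coordinate of $\xi_B-\bar\xi_B$ is $O(\ell^{1/2})$ in every $L^p$. Since $|\rho(M)|\le\|M\||\xi_B-\bar\xi_B||\xi_B+\bar\xi_B|$, the $L^p$ bound follows.

For the mean, split $\xi_B=\xi'+\xi''$ into its martingale and drift parts. The matrix $E[\xi'\xi'^\top]-S_B(c_s^n)$ is a compression of multiplication by $E[c^n_t-c_s^n\mid\FF_s]$, so its norm is at most $C\ell$. By Bessel's inequality, $|\xi''|^2\le C\ell$. By the same inequality, $\xi''$ is within $C\ell$ in $L^2$ of the $\FF_s$-measurable vector obtained by freezing $\bar\mu$ at time $s$. As $E[\xi']=0$, we get $|E[\xi'^\top M\xi'']|\le C\|M\|\ell\nu_B^{1/2}$. Adding the three terms gives the last bound.
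\end{proof}

We use the following case of Jacod's stable limit theorem \cite[Theorem 2.2.15]{JP}. Given a partition $(t_k)$ of $[0,1]$, write $E_k=E[\,\cdot\mid\FF_{t_{k}}]$.

\begin{lem}\label{stable}
Consider deterministic partitions whose mesh tends to zero. Suppose that, given $\FF_{t_{k-1}}$, the components of $\eta_k^n$ are centred quadratic forms in finitely many increments of $W$ within $(t_{k-1},t_k]$. Suppose that $\sum_kE_{k-1}|\eta^n_k|^4\to0$ and $\sum_{t_k\le t}E_{k-1}[\eta_k^n\eta_k^{n\top}]\to\Gamma_t$ in probability for each $t$, where $\Gamma$ is absolutely continuous. Then $\sum_k\eta_k^n\to\Gamma_1^{1/2}N$ stably in law, with $N$ standard normal and independent of $\FF_1$.
\end{lem}

The remaining conditions of that theorem hold automatically. Quadratic forms are uncorrelated with increments of $W$, and martingales of $(\FF_t)$ orthogonal to $W$ are constant in time.

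The last preparation concerns the drift. An \emph{open rectangle} is a set $\{w:w_{t_j}\in O_j,\ 1\le j\le q\}$ with open sets $O_j\subset\R^m$.

\begin{lem}\label{drift}
Assume (A1), and let $g$ be a bounded measurable function on $\WW$. Each of the following conditions implies $g\le0$ a.e.
\begin{enumerate}
\item[(i)] For some $\mu\in\CC$, $E_\mu[g1_R]\le0$ for all open rectangles $R$.
\item[(ii)] $E_\mu[g]\le0$ for all $\mu\in\CC$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By outer regularity the inequality extends to rectangles with Borel sides. It extends to their finite disjoint unions by addition, and then to all events by the monotone class theorem.

(ii) We use Doob's transform. Let $0<t_1<\dots<t_q=1$, and let $f_1,\dots,f_q$ be smooth, bounded together with each derivative, and bounded below by a positive constant. For the driftless unperturbed process $Z$, put $F=\prod_jf_j(Z_{t_j})$ and
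\[
u(t,z)=E\Bigl[\prod_{t_j>t}f_j(Z_{t_j})\Bigm|Z_t=z\Bigr].
\]
Between consecutive times $t_j$, the function $u$ solves the backward equation, is smooth with bounded derivatives, and is bounded away from zero. The martingale $F_t=E[F\mid\FF_t]=u(t,Z_t)\prod_{t_j\le t}f_j(Z_{t_j})$ satisfies $dF_t=F_t\,\partial_z\log u\cdot dZ_t$. Hence $F/E[F]$ is the Girsanov density of the bounded drift $a\,\partial_z\log u$.

Multiply this drift by smooth time cutoffs that vanish near the $t_j$ and increase to one elsewhere. We obtain drifts in $\CC$ whose densities converge to $F/E[F]$ in probability, and hence in $L^1$. Therefore $E[g(Z)F]\le0$. The indicator of an open set is a bounded pointwise limit of admissible $f_j$, so (i) applies.
\end{proof}

\subsubsection*{Proof of Proposition \ref{classes}}
Let $P_0(F)>0$ and $p_F=\sup_{\mu\in\CC}P_\mu(F)$. Lemma \ref{drift}(ii) gives $1_F\le p_F$ a.e., so $p_F=1$. For a uniformly bounded class the Girsanov densities are bounded in $L^2(P_0)$. Then $P_\mu(F)\le CP_0(F)^{1/2}$, and $\XX$ contains events of arbitrarily small positive probability. \qed

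\subsection{Proof of Theorem \ref{clt}}

Condition on a sequence $(\Pi_j)$ for which Lemma \ref{info}(iii) holds, and put $t_k=k/L$. Let $\mathcal K$ be a compact set of positive definite matrices that contains $\Id_d$ and a fixed neighbourhood of all values of $c^n$ for large $n$.

Let $\gamma\in\mathcal K$ be $\FF_{t_{k-1}}$-measurable and $v\in\Sym_d$. Put $g=I_{B_k}(\gamma)^{-1}v$ and $M=M_{B_k}(\gamma,g)$. Then
\[
\langle v,\hat C_{B_k}(\gamma)\rangle=\tfrac12\xi_{B_k}^\top M\xi_{B_k},\qquad\|M\|\le C\|v\|L/n,\qquad\tfrac12\tr(MS_{B_k}(c))=\langle v,c\rangle\quad(c\in\Sym_d).
\]
So \eqref{split} and Lemma \ref{quad} give $\hat C_{B_k}(\gamma)=c^n_{t_{k-1}}+\eta_k+\rho_k$, where, conditionally on $\FF_{t_{k-1}}$,
\begin{equation}\label{three}
\|\eta_k\|_{L^p}\le C_p(L/n)^{1/2},\qquad\|\rho_k\|_{L^p}\le C_pL^{-1/2},\qquad|E_{k-1}\rho_k|\le C/L .
\end{equation}
The conditional covariance of $\eta_k$ is $I_{B_k}(\gamma)^{-1}+O(\|\gamma-c^n_{t_{k-1}}\|L/n)$. Indeed, replacing $c_{t_{k-1}}^n$ by $\gamma$ in the variance formula gives exactly $I_{B_k}(\gamma)^{-1}$.

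First take $\gamma=\Id_d$ and $p$ large. By \eqref{three} and \eqref{reg}, $\max_{k\ge2}\|\hat c_k-c^n_{t_{k-1}}\|\to0$ in probability. We may therefore replace $\hat c_k$ by $\Id_d$ whenever $\hat c_k\notin\mathcal K$; with probability tending to one this changes nothing. Lemma \ref{info}(iii) now gives $\hat V_n\to V(Z^\mu)$ in probability.

Next take $\gamma=\hat c_k$. By \eqref{three}, $L^{-1}\sum_k\rho_k=O_P(L^{-1})$. The Riemann sum error has the same order. Since $\sqrt n/L\to0$,
\[
\sqrt n(\hat\Psi_n-\Psi)=\sum_k\frac{\sqrt n}LA\eta_k+o_P(1).
\]
The conditional covariances summed up to time $t$ converge to $\int_0^tAJ(c_s(Z^\mu))^{-1}A^*ds$. The sum of the conditional fourth moments is $O(1/L)$. Lemma \ref{stable} gives the result conditionally on $(\Pi_j)$, and hence unconditionally. \qed

\subsection{Proof of Theorem \ref{rep}}

Fix an integer $K$. In this subsection $t_k=(kK/n)\wedge1$ and $B'_k=(t_{k-1},t_k]$. The last block may have fewer than $K$ cells. It is treated in the same way and makes a negligible contribution.

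The \emph{augmented experiment} consists of the observation times and the augmented observations on all the $B'_k$. It contains the actual data and all $Z_{t_k}$. Let $\Lambda_n^K(H)$ be its likelihood ratio for $P_{n,0,H}$ with respect to $P_{n,0,0}$. We evaluate it under the latter measure, so that $Z=Z^0$. Let $s_k^\pm(H)$ be the scores $s^\pm_{B_k'}$ for $(\mathsf a,\mathsf H)=(a,H)(t_{k-1},Z_{t_{k-1}})$, evaluated at the frozen process $\mathsf a^{1/2}W$. Put
\[
\Gamma^K(H,H')=\int_0^1J_K^+(a(t,Z_t))[H(t,Z_t),H'(t,Z_t)]\,dt .
\]

\begin{lem}\label{lamn}
Under (A1) and (A2),
\[
\log\Lambda_n^K(H)=n^{-1/2}\sum_ks_k^+(H)-\tfrac12\Gamma^K(H,H)+o_P(1).
\]
For finitely many directions, the normalized sums converge jointly and stably to a centred mixed normal vector with conditional covariance $\Gamma^K$. The sequence $\Lambda_n^K(H)$ is uniformly integrable.
\end{lem}

\begin{proof}
\emph{One transition.} For $0\le\theta\le(1-t)^{1/2}$, let $p_{\theta,\e}$ be the density of $F_1$, where
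\[
dF_s=a_\e(t+\theta^2s,z+\theta F_s)^{1/2}dW_s,\qquad F_0=0 .
\]
For $\theta>0$ this is the density of $(Z_{t+\theta^2}-z)/\theta$ given $Z_t=z$, under the coefficient $a_\e$. For $\theta=0$ it is the normal density with covariance $a_\e(t,z)$.

The coefficient of this equation is uniformly elliptic and has bounded spatial derivatives. Its derivatives involving $(\theta,\e)$ grow at most polynomially. The standard estimates of Malliavin calculus \cite[Sections 2.1--2.3]{Nua} therefore hold uniformly in $(t,z,\theta,\e)$. Namely, $F_1$ and its derivatives in $(\theta,\e)$ are bounded in every $\mathbb D^{j,p}$, and the inverse Malliavin matrix is bounded in every $L^p$. The density is smooth in its argument and in $(\theta,\e)$, and it is positive by ellipticity.

Let $\partial$ be a derivative in $(\theta,\e)$ of order one or two. Integration by parts gives $\partial E[f(F_1)]=E[f(F_1)G_\partial]$ for smooth compactly supported $f$, with $\|G_\partial\|_{L^4}\le C$. Thus $\partial p/p=E[G_\partial\mid F_1=\cdot\,]$ is bounded in $L^4(p)$. Consequently the first and second derivatives of $\sqrt p$ in $(\theta,\e)$ are bounded in $L^2(\R^m)$. Taylor's formula yields
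\begin{equation}\label{one}
\bigl\|\sqrt{p_{\theta,\e}}-\sqrt{p_{0,0}}\bigr\|_2+\Bigl\|\frac{\sqrt{p_{\theta,\e}}-\sqrt{p_{\theta,0}}}\e-\partial_\e\sqrt{p_{0,\e}}\Big|_{\e=0}\Bigr\|_2\le C(\theta+\e).
\end{equation}

\emph{One block.} Fix the sampling pattern $\pi$ of a block, with $\nu$ observations, and let the block start at $(t,z)$. Write $(1+\zeta)^2$ for the likelihood ratio of its augmented observation, with $\e=\e_n$. Let $s^+$ be the frozen score. We claim that
\begin{equation}\label{block}
R_n(\pi):=\sup_{t,z}E\bigl|\e_n^{-1}\zeta-\tfrac12s^+\bigr|^2\to0,\qquad R_n(\pi)\le C(1+\nu)^2 .
\end{equation}
For the convergence it suffices to consider sequences $(t_n,z_n)$ along which $(a,H)(t_n,z_n)$ converges.

Cut the block at all its observation times. Let $y=(y_1,\dots,y_q)$, $q\le\nu+1$, be the increments of the whole process $Z$ over the pieces, divided by the square roots of their lengths. The density $f_n^\e$ of $y$ is a product of $q$ transition densities of the above form. Expand
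\[
D_n=\e_n^{-1}\bigl(\sqrt{f_n^{\e_n}}-\sqrt{f_n^0}\bigr)
\]
as a telescoping sum of $q$ products. By \eqref{one}, each has $L^2$ norm at most $C$, so $\|D_n\|_2\le Cq$.

For fixed $y_1,\dots,y_{i-1}$, the $i$th transition starts within $O(n^{-1/2})$ of $(t_n,z_n)$. By \eqref{one}, its square root and its difference quotient converge in $L^2(dy_i)$, with uniformly bounded norms. Apply dominated convergence one factor at a time. In $L^2(dy)$ we obtain
\[
\sqrt{f_n^0}\to\sqrt f,\qquad\sqrt{f_n^{\e_n}}\to\sqrt f,\qquad D_n\to\tfrac12s\sqrt f,
\]
where $f$ is the limiting Gaussian density and $s$ is its score.

After multiplication by $\sqrt n$ and removal of repeated coordinates, the augmented observation is a surjective linear function $U$ of $y$ that depends only on $\pi$. Complete it to linear coordinates $(U,y')$. Let $g_n^\e$ and $g$ be the marginal densities of $U$, which are positive. Let $\bar s=E_f[s\mid U]$ be the limiting Gaussian score of $U$.

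Integration over $y'$ shows that $g_n^0\to g$, $g_n^{\e_n}\to g$ and $\e_n^{-1}(g_n^{\e_n}-g_n^0)\to\bar sg$ in $L^1$. Hence
\[
\bar D_n:=\e_n^{-1}\bigl(\sqrt{g_n^{\e_n}}-\sqrt{g_n^0}\bigr)\to\tfrac12\bar s\sqrt g
\]
almost everywhere along a subsequence of any subsequence. Also $\bar D_n^2\le\int D_n^2\,dy'$, and the right side converges in $L^1$. So $\bar D_n$ converges in $L^2$, and $\|\bar D_n\|_2\le Cq$.

The quadratic polynomial $\bar s$ has bounded fourth moments under $g_n^0$ and $g$. The Cauchy--Schwarz inequality thus gives $\|\bar s(\sqrt{g_n^0}-\sqrt g)\|_2\to0$. Therefore $E|\e_n^{-1}\zeta-\frac12\bar s(U)|^2\to0$. Finally, $U$ differs from its frozen version by $o(1)$ in $L^4$, and the coefficients of $s^+$ converge to those of $\bar s$. This proves the convergence in \eqref{block}. The bound follows from $\|\bar D_n\|_2\le Cq$ and Lemma \ref{info}(i).

\emph{The product.} By the Markov property, $\Lambda_n^K(H)=\prod_k(1+\zeta_k)^2$ and $E_{k-1}(1+\zeta_k)^2=1$. By \eqref{block} and dominated convergence over $\pi$,
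\begin{equation}\label{sum}
E\sum_k\bigl|\zeta_k-\tfrac12\e_ns_k^+(H)\bigr|^2\to0 .
\end{equation}
Given $Z$, the variables $E_{k-1}[s_k^+(H)s_k^+(H')]$ are independent with bounded variances. Their means are the values of $KJ_K^+(a)[H,H']$ at $(t_{k-1},Z_{t_{k-1}})$. Their sum divided by $n$ therefore converges in probability to $\Gamma^K(H,H')$, and likewise up to any time $t$. Also $E|s_k^+|^4\le C$ for fixed $K$. Lemma \ref{stable} gives the stable convergence.

Together with \eqref{sum}, these facts show that $\max_k|\zeta_k|\to0$ and that both $\sum\zeta_k^2$ and $\sum E_{k-1}\zeta_k^2$ converge to $\Gamma^K(H,H)/4$ in probability. Since $2E_{k-1}\zeta_k=-E_{k-1}\zeta_k^2$,
\[
\log\Lambda_n^K(H)=2\sum_k(\zeta_k-E_{k-1}\zeta_k)-\sum_kE_{k-1}\zeta_k^2-\sum_k\zeta_k^2+o_P(1).
\]
By \eqref{sum} and orthogonality of martingale differences, the first term is $\e_n\sum_ks_k^+(H)+o_P(1)$. This proves the expansion. The nonnegative variables $\Lambda_n^K(H)$ and their limit in law all have mean one, which gives uniform integrability.
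\end{proof}

\subsubsection*{Proof of Theorem \ref{rep}}

\emph{Step 1: limits for one perturbation.} The measures $f\mapsto E_{n,0,H}[\psi_nf(Z)]$ on $\WW$ are dominated by the laws of $Z^{n,0,H}$, which converge weakly to $P_0$. So along a subsequence they converge weakly to $\beta^H\cdot P_0$, for some $\beta^H$ with $0\le\beta^H\le1$. We show that then
\begin{equation}\label{tilt}
E_{n,\mu,H}[\psi_n]\to E_\mu[\beta^H]\quad\text{for all }\mu\in\CC .
\end{equation}
By Girsanov's theorem, $E_{n,\mu,H}[\psi_n]=E_{n,0,H}[\psi_n\mathcal D_n]$, where $\mathcal D_n$ is the stochastic exponential of $\int(a_{\e_n}^{-1/2}\mu)(t,Z_t^{n,0,H})\cdot dW_t$ at time one. The integrands are bounded and converge in $L^2$. Hence $\mathcal D_n\to(dP_\mu/dP_0)(Z^0)$ in $L^1$. Approximate $dP_\mu/dP_0$ in $L^1(P_0)$ by a bounded continuous $f$, and note that $f(Z^{n,0,H})\to f(Z^0)$ in $L^1$. This gives \eqref{tilt}.

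\emph{Step 2: a pathwise Neyman--Pearson inequality.} Suppose that $\beta^{H_1},\dots,\beta^{H_q}$ exist along one subsequence. Let $f\ge0$ be bounded and Lipschitz on $\WW$. Let $f_n$ be $f$ evaluated at the polygonal interpolation of the $Z_{t_k}$. Then $f_n-f(Z)\to0$ in probability under each $P_{n,0,H}$, and $\psi_nf_n$ is a statistic of the augmented experiment. For real $\lambda_1,\dots,\lambda_q$,
\[
\sum_j\lambda_jE_{n,0,H_j}[\psi_nf_n]=E_{n,0,0}\Bigl[\psi_nf_n\sum_j\lambda_j\Lambda_n^K(H_j)\Bigr]\le E_{n,0,0}\Bigl[f_n\Bigl(\sum_j\lambda_j\Lambda_n^K(H_j)\Bigr)_+\Bigr].
\]
Let $n\to\infty$, using Lemma \ref{lamn}. The limit on the left does not depend on $K$. Now let $K\to\infty$. By Lemma \ref{info}(ii), $\Gamma^K(H_i,H_j)$ converges uniformly to the inner product of $h^{H_i}(w)$ and $h^{H_j}(w)$ for $\|\cdot\|_w$. Since $f$ is arbitrary, for a.e.\ $w$,
\begin{equation}\label{np}
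\sum_j\lambda_j\beta^{H_j}(w)\le\mathbf E\Bigl(\sum_j\lambda_je_{h^{H_j}(w)}\Bigr)_+ ,
\end{equation}
where $\mathbf E$ is expectation over $G$ in $\mathcal G_w$. By continuity, one null set serves for all $\lambda$.

\emph{Step 3: construction of $\beta$.} Let $\LL_0$ be a countable dense subset of $\LL$ consisting of smooth functions. Choose a diagonal subsequence along which $\beta^h$ exists for all $h\in\LL_0$. Fix $w$ such that \eqref{np} holds for all finite subsets of $\LL_0$.

The linear functional $\sum\lambda_je_{h_j}\mapsto\sum\lambda_j\beta^{h_j}(w)$ is then well defined, and it is dominated by the sublinear functional $F\mapsto\mathbf E[F_+]$. By the Hahn--Banach theorem it extends to $L^1$ with the same bound. The extension has the form $F\mapsto\mathbf E[\varphi_wF]$ with $0\le\varphi_w\le1$. Define $\beta(w,h)=\mathbf E[\varphi_we_h]$, and put $\beta(w,\cdot)=0$ on the exceptional null set. This gives (a).

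Because $\mathbf E(e_h-e_{h'})_+\le\|h-h'\|_w$, the function $\beta(w,\cdot)$ is continuous. It is determined by the values $\beta^h(w)$, $h\in\LL_0$, so $\beta$ is jointly measurable.

For any perturbation, consider any further subsequence along which $\beta^H$ exists. By \eqref{np} with $\lambda=\pm(1,-1)$,
\[
|\beta^H(w)-\beta(w,h)|\le\|h^H(w)-h\|_w\quad\text{for all }h\in\LL_0\text{ and a.e.\ }w .
\]
Thus $\beta^H(w)=\beta(w,h^H(w))$ a.e. The limit does not depend on the further subsequence, and \eqref{tilt} gives (b).

\emph{Step 4: measurability.} It suffices to prove (c) for $h\in\LL_0$. We work under $P_{n,0,0}$. The process $c_t=c_t(Z)$ is the derivative of $\langle X\rangle_t$, so it is a function of $X$ up to null sets. Hence
\[
\tilde\Lambda_n^K=\exp\Bigl(n^{-1/2}\sum_k\bigl\langle Q_{B_k'}(c_{t_{k-1}})-I_{B_k'}(c_{t_{k-1}})c_{t_{k-1}},h_{t_{k-1}}\bigr\rangle-\tfrac12\|h\|_Z^2\Bigr)
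\]
is a function of $X$ and the observation times.

By Lemma \ref{quad} with $\ell\le K/n$, the normalized sum in the exponent equals $n^{-1/2}\sum_ks_k^-(h)+o_P(1)$. By Lemma \ref{info}(i), $n^{-1/2}\sum_k(s_k^+-s_k^-)(h)$ has second moment at most $C/K$ for $n\ge K$. Lemmas \ref{lamn} and \ref{info}(ii) therefore give, for each $R>0$,
\[
\lim_{K\to\infty}\limsup_nE\bigl|\Lambda_n^K(h)\wedge R-\tilde\Lambda_n^K\wedge R\bigr|=0 .
\]
Also $\limsup_nE(\Lambda_n^K(h)-R)_+\le C/R$ uniformly in $K$, since the limit law has second moment $E\exp\Gamma^K(h,h)\le C$.

As in Step 2, $E[\psi_n\Lambda_n^K(h)f(Z)]\to E_0[\beta^hf]$ for bounded Lipschitz $f$. By uniform integrability this extends to all bounded measurable $f$. If $E_0[f\mid\XX]=0$, then $E[\psi_n(\tilde\Lambda_n^K\wedge R)f(Z)]=0$, because the observation times are independent of $Z$. Let $n$, $K$ and $R$ tend to infinity in this order. We get $E_0[\beta^hf]=0$ for all such $f$, which proves (c). \qed

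\subsection{Proofs of Theorems \ref{main}, \ref{multi} and \ref{conf}}

Under (A3), Theorem \ref{clt} gives the stable convergence
\begin{equation}\label{tn}
T_n\to N+x_H(Z^\mu)\quad\text{under }P_{n,\mu,H}.
\end{equation}
This proves the statements about the level, the limiting power and the unbiasedness of the proposed tests. By Lemma \ref{drift}(ii), property (b) of Theorem \ref{rep} determines $\beta(w,h^H(w))$ a.e. So the pathwise limit of the chi-squared test is $P(|N+V(w)^{-1/2}\delta(h)|^2>\chi_r^2(\alpha))$.

For fixed $w$ and $x\in\R^r$, put $g_x(t)=J(c_t(w))^{-1}A^*V(w)^{-1/2}x$. Its inner product with $h$ is $x^\top V(w)^{-1/2}\delta(h)$. Hence
\begin{equation}\label{geom}
\NN_w^\perp=\{g_x:x\in\R^r\},\qquad\|g_x\|_w=|x|,\qquad\delta(g_x)=V(w)^{1/2}x .
\end{equation}
In particular, the chi-squared test is asymptotically invariant.

\subsubsection*{Optimality for an exhaustive class}

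Let $\MM$ be exhaustive. For bounded $\XX$-measurable $g$,
\begin{equation}\label{ess}
\sup_{\mu\in\MM}E_\mu[g]=\operatorname{ess\,sup}g ,
\end{equation}
as one sees by applying Definition \ref{exh} to the upper level sets of $g$.

Let $(\psi_n')$ have level $\alpha$ over $\MM$, and fix $\mu$ and $H$. Take a pathwise limit $\beta$ along a subsequence that attains $\limsup_nE_{n,\mu,H}[\psi'_n]$. For smooth deterministic $h\in\NN$, Theorem \ref{rep}(b),(c), together with \eqref{level} and \eqref{ess}, gives $\beta(\cdot,h)\le\alpha$ a.e. Countably many such $h$ are dense in $\NN$. By continuity, for a.e.\ $w$,
\[
\beta(w,h)\le\alpha\quad\text{for all }h\in\NN .
\]
In this inequality $h$ may be chosen as a function of the whole path $w$.

By \eqref{geom}, $h^H(w)=h_0+g_{x_H(w)}$ with $h_0\in\NN$. By sufficiency, $\pi(x)=\beta(w,h_0+g_x)$ is the power function of a test based on one normal vector with mean $x$ and covariance $\Id_r$. It satisfies $\pi(0)\le\alpha$. We apply the classical results for this experiment \cite[Chapter 15]{vdV}.

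If $r=1$, the Neyman--Pearson lemma gives $\pi(x)\le\Phi(x-z_\alpha)$ for $x>0$.

If $(\psi'_n)$ is asymptotically invariant, $\pi(x)$ equals the average of $\pi$ over the sphere of radius $|x|$. The Neyman--Pearson lemma for this mixture gives $\pi(x)\le P(|N+x|^2>\chi_r^2(\alpha))$.

If $r=1$ and $(\psi'_n)$ is unbiased, apply \eqref{ess} to $-\beta(\cdot,h)$ for a countable dense set of smooth $h$ with $\delta(h)\ne0$. This gives $\pi\ge\alpha$ for a.e.\ $w$. The two-sided normal test is uniformly most powerful unbiased, so the same chi-squared bound holds.

In each case, put $x=x_H(w)$ and integrate with respect to $P_\mu$. The result is the limiting power given by \eqref{tn}. This proves Theorem \ref{multi} and the sufficiency part of Theorem \ref{main}.

\subsubsection*{Nonexistence for a class that is not exhaustive}

Suppose that $F\in\XX$, $P_0(F)>0$ and $p_F=\sup_{\mu\in\MM}P_\mu(F)<1$. Fix $0<\gamma<\min(\alpha,1-\alpha)$, and define two allocations of the level:
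\[
\alpha_0(w)=\alpha,\qquad\alpha_1(w)=\alpha+\gamma(1_F(w)-p_F).
\]
Both satisfy $E_\mu[\alpha_i]\le\alpha$ for all $\mu\in\MM$.

We first realize them by tests. Choose Lipschitz functions $f_j:C([0,1];\R^d)\to[0,1]$ with $f_j(X)\to1_F$ a.e. Let $\tilde X^n$ be the componentwise linear interpolation of the data, extended by constants at both ends. Under each $P_{n,\mu,H}$, it is uniformly within $O_P(n^{-1/4})$ of the first $d$ components of $Z^\mu$. Let $j_n\to\infty$ so slowly that the Lipschitz constant of $f_{j_n}$ is $o(n^{1/4})$. Then $f_{j_n}(\tilde X^n)\to1_F(Z^\mu)$ in probability, for every $\mu$ and $H$.

Let $\hat\alpha_{i,n}$ be $\alpha_i$ with $1_F$ replaced by $f_{j_n}(\tilde X^n)$. By \eqref{tn}, the tests $1_{\{T_n>z_{\hat\alpha_{i,n}}\}}$ have limiting power $E_\mu[\Phi(x_H-z_{\alpha_i})]$. In particular, both have level $\alpha$ over $\MM$.

Suppose now that $(\psi_n)$ is AUMP over $\MM$. Let $\beta$ be one of its pathwise limits, and fix $\mu\in\MM$. Take $v\in\Sym_d$ with $Av=1$, a scalar function $f\in\CC$ with $f\ge0$, and $\tau>0$. Let $H$ have upper left block $(\tau f+\tau^{-1})v$ and zeros elsewhere. Then $\delta(h^H)>0$, so
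\begin{equation}\label{both}
E_\mu[\beta(w,h^H(w))]\ge E_\mu[\Phi(x_H-z_{\alpha_i})],\qquad i=0,1 .
\end{equation}
Put $U=\{w:f(t,w_t)=0\text{ for all }t\}$ and let $\tau\to\infty$. On $U$ we have $h^H(w)\to0$, and off $U$ we have $x_H(w)\to\infty$. Since $\beta\le1$, \eqref{both} gives
\begin{equation}\label{tube}
E_\mu\bigl[(\alpha_i-\beta(\cdot,0))1_U\bigr]\le0 .
\end{equation}

Every open subset of $[0,1]\times\R^m$ is the set $\{f>0\}$ for some nonnegative $f\in\CC$; take a rapidly weighted sum of bump functions. Given times $t_1,\dots,t_q$ and open sets $O_1,\dots,O_q$, apply this to
\[
\bigcup_{j\le q}\bigl\{(t,z):|t-t_j|<1/k,\ \operatorname{dist}(z,O_j^c)<1/k\bigr\}.
\]
As $k\to\infty$, the corresponding sets $U$ increase to the open rectangle $\{w_{t_j}\in O_j,\ j\le q\}$, because the paths are continuous. So \eqref{tube} holds for all open rectangles.

Lemma \ref{drift}(i) now gives $\beta(\cdot,0)\ge\max(\alpha_0,\alpha_1)$ a.e. Hence
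\[
\limsup_nE_{n,\mu,0}[\psi_n]\ge E_\mu[\beta(\cdot,0)]\ge\alpha+\gamma(1-p_F)P_\mu(F)>\alpha .
\]
This contradicts \eqref{level}, and the proof of Theorem \ref{main} is complete. \qed

\subsubsection*{Proof of Theorem \ref{conf}}

The last assertion follows from Theorem \ref{clt}. For the bound, put $\Psi^\circ(w)=\int_0^1Ac_t(w)\,dt$. Under $P_{n,\mu,H}$ we have $\Psi=\Psi^\circ(Z)+n^{-1/2}\delta(h^H(Z))$. Fix $u'>u$, and let $\chi:\R\to[0,1]$ be Lipschitz, equal to $0$ on $(-\infty,-u']$ and to $1$ on $[-u,\infty)$. Put
\[
\psi_n=\chi\bigl(\sqrt n(\ell_n-\Psi^\circ(Z))\bigr).
\]

This is not a function of the data. However, for each $K$, replacing $\Psi^\circ(Z)$ by its Riemann sum with step $K/n$ gives a statistic of the augmented experiment. The replacement changes $\psi_n$ by $o_P(1)$ under every $P_{n,0,H}$. Steps 1--3 of the proof of Theorem \ref{rep} therefore apply, and give $\beta$ with properties (a) and (b) along a subsequence of any subsequence.

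If $h$ is smooth and deterministic with $\delta(h)=-u'$, then $\psi_n\le1_{\{\ell_n>\Psi\}}$ under $P_{n,\mu,h}$. So $E_\mu[\beta(\cdot,h)]\le\alpha$ for all $\mu\in\CC$, and $\beta(\cdot,h)\le\alpha$ a.e.\ by Lemma \ref{drift}(ii). By density, for a.e.\ $w$ this holds for all $h$ with $\delta(h)=-u'$. By \eqref{geom}, one such $h$ has norm $u'V(w)^{-1/2}$. The Neyman--Pearson lemma gives $\beta(w,0)\le\Phi(u'V(w)^{-1/2}-z_\alpha)$.

Under $P_{n,\mu,0}$ we have $1_{\{\ell_n>\Psi-u/\sqrt n\}}\le\psi_n$. Integrate the last inequality and let $u'\downarrow u$. \qed

\subsection{Proof of Theorem \ref{qlr}}

Let the data have drift $\mu$ and parameter $\sigma_0+u/\sqrt n$. Condition on the observation times as in the proof of Theorem \ref{clt}, and put $t_k=k/L$. Define the matrix $\Gamma(w)$ by $v^\top\Gamma(w)v=\|h^v(w)\|_w^2$, and write $\Gamma=\Gamma(Z^\mu)$. It is positive definite by (A4).

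\emph{Consistency and the Hessian.} By Lemma \ref{info}(i), for $j=1,2,3$,
\begin{equation}\label{der}
\sup_\sigma|\partial_\sigma^j\HH_n(\sigma)|\le C\sum_k(|\xi_{B_k}|^2+\nu_{B_k})=O_P(n).
\end{equation}
Also $\max_{k\ge2}\|c^n_{t_{k-1}}-\Sigma_k(\sigma_0)\|\to0$ in probability. By Lemma \ref{quad}, replacing each $\xi_{B_k}\xi_{B_k}^\top$ by $S_{B_k}(\Sigma_k(\sigma_0))$ therefore changes $\HH_n(\sigma)$, for fixed $\sigma$, and $\partial_\sigma^2\HH_n(\sigma_0)$ by $o_P(n)$. With Lemma \ref{info}(iii) this gives $n^{-1}\partial_\sigma^2\HH_n(\sigma_0)\to-\Gamma$.

After the replacement, $\HH_n(\sigma_0)-\HH_n(\sigma)$ is a sum of Kullback--Leibler divergences between normal laws whose covariances have spectra in a fixed compact subset of $(0,\infty)$. The $k$th divergence is at least a constant times $\|S_{B_k}(\Sigma_k(\sigma)-\Sigma_k(\sigma_0))\|^2_{\rm HS}$, and $\|S_B(h)\|_{\rm HS}^2=2I_B(\Id_d)[h,h]$. So, for some $\kappa_0>0$,
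\[
n^{-1}(\HH_n(\sigma)-\HH_n(\sigma_0))\le-\kappa_0\int_0^1\|\Sigma(t,Z_t^\mu,\sigma)-\Sigma(t,Z_t^\mu,\sigma_0)\|^2dt+o_P(1).
\]
By \eqref{der} this holds uniformly in $\sigma$. By (A4), both maximizers converge to $\sigma_0$ in probability.

\emph{The score.} Put $\Xi_n=n^{-1/2}\partial_\sigma\HH_n(\sigma_0)$. Apply \eqref{split} with $M=M_{B_k}(\Sigma_k,\partial_\sigma\Sigma_k)$, evaluated at $\sigma_0$. Then
\[
\Xi_n=n^{-1/2}\sum_k(\eta_k+\rho_k)+n^{-1/2}\sum_kI_{B_k}(\Sigma_k)[\partial_\sigma\Sigma_k,\,c^n_{t_{k-1}}-\Sigma_k].
\]
By Lemma \ref{quad}, the $\rho_k$ contribute $O_P(\sqrt n/L)$. By Lemma \ref{stable}, $n^{-1/2}\sum_k\eta_k\to\Gamma^{1/2}N$ stably, with $N$ now of dimension $p$.

For the last sum, put $\omega_k=X_{t_{k-1}}-\hat X_k$ and expand
\[
c^n_{t_{k-1}}-\Sigma_k=n^{-1/2}u\cdot\partial_\sigma\Sigma_k+\omega_k\cdot\partial_x\Sigma(t_{k-1},\hat X_k,\sigma_0)+O(n^{-1}+|\omega_k|^2).
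\]
The first term contributes $\Gamma u+o_P(1)$. The remainder contributes $O_P(\sqrt n(n^{-1}+\Delta_n))=o_P(1)$.

The middle term contributes $(\sqrt n/L)\sum_kv_k(\hat X_k)\omega_k$, where the nonrandom functions $v_k$ are uniformly bounded and uniformly Lipschitz. For large $n$, the observations in $\hat X_k$ are made in $B_{k-1}$. Replacing $v_k(\hat X_k)$ by $v_k(X_{t_{k-2}})$ costs $O_P((n\Delta_n/L)^{1/2})$. The new $k$th summand is $\FF_{t_{k-1}}$-measurable, and given $\FF_{t_{k-2}}$ its mean and variance are $O(\Delta_n)$. So the middle term contributes $O_P(\sqrt n\Delta_n+(n\Delta_n/L)^{1/2})=o_P(1)$. Thus $\Xi_n\to\Gamma^{1/2}N+\Gamma u$ stably.

\emph{Conclusion.} By consistency, \eqref{der} and the likelihood equations, both maximizers are within $O_P(n^{-1/2})$ of $\sigma_0$. Taylor's formula then gives
\[
\mathrm{QLR}_n=\Xi_n^\top\left\{\Gamma^{-1}-\begin{pmatrix}0&0\\0&\Gamma_{22}^{-1}\end{pmatrix}\right\}\Xi_n+o_P(1),
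\]
where $\Gamma_{22}$ is the lower right block of size $p-r$. Given $Z^\mu=w$, the limit is noncentral $\chi_r^2$. Its noncentrality is the squared $\|\cdot\|_w$-distance from $h^u(w)$ to the null subspace. The test therefore has level $\alpha$. By Lemma \ref{drift}(ii), its pathwise limits at $h^u(w)$ are the corresponding noncentral chi-squared tail probabilities, so it is asymptotically invariant.

Finally, let $\beta$ be a pathwise limit of an asymptotically invariant competitor of level $\alpha$ over $\MM$. Since $m=d$, the function $w\mapsto\beta(w,h^v(w))$ is $\XX$-measurable. Apply \eqref{ess} to the rational null directions $v$ and use continuity. For a.e.\ $w$, we get $\beta(w,\cdot)\le\alpha$ on the whole null subspace. The spherical Neyman--Pearson argument in the proof of Theorem \ref{multi} bounds $\beta(w,h^u(w))$ by the same noncentral chi-squared tail probability. Integration with respect to $P_\mu$ gives \eqref{dom}. \qed

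\end{document}
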